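# What do the local scales of sparse varying-coefficient tree ensembles estimate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The `sparseVCBART` model represents each covariate effect by a sum of $M$ regression trees whose leaves share one learned scale, and a small scale is read as evidence of a null effect. We ask what this scale does when the effect is not null. We show that it can vanish too, and we find the rate. When the coefficients are continuously differentiable functions of one unknown modifier, every nonconstant coefficient has posterior leaf scale
$$N^{-\frac{2^{M-1}-1}{3(2^M-1)}+o(1)},$$
whatever the size of the effect. The posterior arranges its exchangeable trees into a coarse-to-fine cascade, and we determine the magnitude of all $M$ levels. For rough interactions of several modifiers, the exponent of the scale approaches that of the estimation error as $M$ grows. The collapse helps prediction: in that setting, learning the scale divides the cumulative log-loss regret by a factor that diverges with $M$, even when no covariate is null.

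## 1 Introduction

In a varying coefficient model (Hastie and Tibshirani, 1993), the regression coefficients of $p$ covariates are unknown functions of $R$ effect modifiers. VCBART (Deshpande et al., 2024) gives each function its own Bayesian additive regression tree ensemble (BART; Chipman et al., 2010). The `sparseVCBART` model of Ghosh, Bhogale and Deshpande (2025) adds a global–local prior under which all leaves of the $j$th ensemble share a scale $s_j$.

Those authors propose screening covariates by their local scales. Their Theorem 4 states, under additional assumptions, that the mean squared leaf value of a null ensemble is at most of the order of the squared contraction rate. Screening also requires knowing the scale of an active ensemble, which they do not study. By analogy with linear regression, one might expect it to stabilize at a level set by the effect size.

Hyperpriors on leaf scales are common (Linero and Yang, 2018; Hahn et al., 2020), but existing theory does not settle this question. Ročková and van der Pas (2020), Ročková and Saha (2019) and Jeong and Ročková (2023) bound the error of the fitted function. Ghosh and Deshpande (2026) obtain contraction rates for shared-scale ensembles with multivariate outcomes, and Aguilar et al. (2026) prove consistency with tree-specific scales. The closest results on scales themselves concern Gaussian and other series priors (Szabó et al., 2013; Rousseau and Szabó, 2017). There the basis is fixed, whereas a forest can change its representation of a function in response to the scale.

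We show that this freedom determines the answer. For a coefficient of smoothness $\alpha$ in $d$ modifiers, put
$$q=\frac{2\alpha}{d},\qquad [m]=1+q+\dots+q^{m-1},\qquad r=\Big(\frac{\log N}{N}\Big)^{\alpha/(2\alpha+d)},$$
with $[0]=0$. When $d=1$, Theorem 1 gives
$$s_j=r^{[M-1]/[M]+o(1)}.$$
Theorem 2 shows that, at a typical point, the $m$th largest tree output has magnitude $r^{[m-1]/[M]+o(1)}$. For general $d$, Theorem 3 determines $\log(s_j/r)$ up to a constant independent of $M$, and Theorem 4 quantifies the predictive gain. To our knowledge, these are the first two-sided asymptotics for a learned leaf scale in a Bayesian tree ensemble.

## 2 Model

We observe $N$ independent copies of $(X,Z,Y)$, where $X=(1,X_1,\dots,X_p)^\top$, $Z\in[0,1]^R$, and
$$Y=X^\top f(Z)+\sigma_0\xi .$$
Here $\xi$ is standard normal and independent of $(X,Z)$, and $f=(f_0,\dots,f_p)^\top$ is the truth. The model replaces $\sigma_0$ by $\sigma$ and each $f_j$ by a sum $\beta_j$ of $M$ regression trees.

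**Notation.** Ensemble $j$ has $L_j$ leaves, and $S_j$ is the sum of their squared values. Its $M$ tree outputs at $z$ are ordered so that $|\mu_{(1)}(z)|\ge\dots\ge|\mu_{(M)}(z)|$.

### 2.1 Prior specification

We use the `sparseVCBART` prior with nonrandom hyperparameters.

- **(P1)** A node at depth $i$ splits with probability $\gamma_i$. Either $\gamma_i=0.95(1+i)^{-2}$ (the *default* prior) or $\gamma_i=\gamma^i$ with $0<\gamma<1/2$ (the *geometric* prior). Each ensemble independently draws its splitting probabilities $\theta_j$ from the Dirichlet hierarchy of Linero (2018). Cutpoints are uniform on the interval available at the node.
- **(P2)** Given the scales, leaf values are independent, and those in ensemble $j$ are $\mathcal N(0,s_j^2)$, where
$$s_j^2=\frac{\tau^2\lambda_j^2c_{\rm s}^2}{c_{\rm s}^2+\tau^2\lambda_j^2}.$$
Independently, $\lambda_j\sim\mathcal C^+(0,1)$, $\tau\sim\mathcal C^+(0,\tau_0)$ with $N^{-C}\le\tau_0\le C$, and $c_{\rm s}^2$ has a fixed inverse gamma law.
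- **(P3)** The variance $\sigma^2$ has a fixed inverse gamma prior.

The proofs use only one property of the law of the scales:
$$\Pi\big(s_j\in[x_j,2x_j]\text{ for all }j\big)\ge N^{-C'}\quad\text{whenever all }x_j\in[N^{-1},1].\tag{1}$$
To verify it, condition on $\tau\in[1,2]$ and $c_{\rm s}\in[3,4]$. Each $s_j$ then has a density bounded below on $(0,2]$. The results therefore also cover the plain horseshoe and leaf variances divided by $M$.

## 3 Theoretical Results

To state exact rates we need coefficients that are no smoother than assumed. For $x,x'\in[0,1]^d$, define the mixed difference
$$\Delta\phi(x,x')=\sum_{V\subseteq\{1,\dots,d\}}(-1)^{|V|}\phi(x_V,x'_{V^c}).$$
Call $\phi$ **$\alpha$-rough** on a cube $J$ if it is $\alpha$-Hölder and, for some $c>0$, every subcube of $J$ of side $h$ contains $x,x'$ with $|\Delta\phi(x,x')|\ge ch^\alpha$.

Every nonconstant $C^1$ function of one variable is $1$-rough on any compact interval where its derivative does not vanish. For $\alpha<1$ and any $d$, an example is $\sum_{n\ge0}b^{-n\alpha}\prod_{i\le d}\cos(2\pi b^nz_i)$ with $b$ large and even. Indeed, if $x\in b^{-n}\mathbb Z^d$ and $x'_i=x_i+b^{-n}/2$, the later terms cancel and the $n$th dominates the earlier ones.

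We make the following assumptions.

- **(A1)** The integers $p$, $R$ and $M\ge2$ are fixed.
- **(A2)** $Z$ is uniform, $X$ is bounded, and $\mathbb E[XX^\top\mid Z]=\Sigma$ is a fixed positive definite matrix.
- **(A3)** Each $f_j$ is either constant or an $\alpha_j$-Hölder function of $d_j$ modifiers, with $0<\alpha_j\le1$. Let $q$ be the minimum of $2\alpha_j/d_j$ over nonconstant coefficients. Call $j$ **leading** if it attains this minimum and $f_j$ is $\alpha_j$-rough on a cube $J_j$. At least one index is leading.
- **(A4)** Every nonconstant coefficient is leading and has $d_j=1$. There is a map $\iota$ such that each $f_j$ is a function of $z_{\iota(j)}$, and $\Sigma_{jk}=0$ whenever $\iota(j)\ne\iota(k)$.

Assumption (A4) is used only in Theorems 1 and 2. It allows arbitrary correlation when the coefficients share a modifier, and arbitrary modifiers when the covariates are orthogonal. Null and constant effects are allowed throughout. The prior does not know which modifiers matter.

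**Notation.** With $q$ from (A3), set
$$K=\Big(\frac N{\log N}\Big)^{1/(1+q)},\qquad r=K^{-q/2},\qquad\Lambda=Nr^2=K\log N,$$
$$\rho=\frac{[M-1]}{[M]},\qquad\delta_M=1-\rho=\frac{q^{M-1}}{[M]}.$$
Thus $r$ is the usual estimation rate, up to a logarithm. An event holds *with high posterior probability* if its posterior probability tends to one in probability under the truth. The statement $W=r^{y+o(1)}$ means that $r^{y+\epsilon}\le W\le r^{y-\epsilon}$ with high posterior probability for every $\epsilon>0$. Powers of $K$ and one-sided bounds are read in the same way.

### 3.1 Exact decay of the leaf scale

**Theorem 1.** *Assume (A1)–(A4) and (P1)–(P3), with either tree prior. For every nonconstant $f_j$,*
$$s_j=r^{\rho+o(1)},\qquad L_j=K^{1+o(1)},\qquad S_j=K^{1/[M]+o(1)}.$$

For $C^1$ coefficients, $q=2$. The scale is then $N^{-1/9+o(1)}$ with two trees and $N^{-1/7+o(1)}$ with three, and the exponent tends to $-1/6$ as $M$ grows. Multiplying $f_j$ by a nonzero constant does not change the exponent. If $\tau$ and $c_{\rm s}$ stay bounded away from zero and infinity, as Ghosh et al. (2025) assume in their Theorem 4, then $\lambda_j\asymp s_j$. So the local scales of these active covariates vanish.

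We prove Theorem 1 in Section S1.5. An oversized scale changes the log marginal likelihood by a multiple of $\Lambda$, the same order as its leading term. Prior mass estimates with unspecified constants therefore cannot locate $s_j$. We instead bound the log marginal likelihood from above and below with matching leading constants.

### 3.2 The posterior cascade

**Theorem 2.** *In the setting of Theorem 1, draw $z$ uniformly from $\{z:z_{\iota(j)}\in J_j\}$, independently of the posterior draw. Then*
$$|\mu_{(m)}(z)|=r^{[m-1]/[M]+o(1)},\qquad m=1,\dots,M.$$

For three trees and a $C^1$ coefficient, the magnitudes are $1$, $N^{-1/21}$ and $N^{-1/7}$, up to factors $N^{o(1)}$. Which tree occupies which level may depend on $z$.

The pattern resembles boosting (Friedman, 2001), although the prior does not order the trees. In the construction of Lemma S1.4, each tree fits the error left by the previous ones on a finer grid, and all trees spend the same order of squared leaf value. Lemma S1.2 shows that no forest can spend polynomially less, and that a forest spending this little must display every level.

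### 3.3 Several modifiers and predictive regret

**Theorem 3.** *Assume (A1)–(A3) and (P1)–(P3), with the default tree prior. There is a constant $C$, independent of $M$, such that every leading $j$ satisfies*
$$r^{1-\delta_M+o(1)}\le s_j\le r^{1-C\delta_M}$$
*with high posterior probability. The lower bound also holds under the geometric prior.*

There is a transition at $q=1$. For $q>1$, $\delta_M\to1-1/q$, so a polynomial gap between $s_j$ and $r$ survives as $M$ grows. For $q=1$ we have $\delta_M=1/M$, and for $q<1$ we have $\delta_M\le q^{M-1}$.

A leading coefficient with two or more modifiers always has $q\le1$. With enough trees, its scale is therefore within an arbitrarily small power of $N$ of the rate that Ghosh et al. (2025) associate with null covariates.

Let $\mathsf m$ be the marginal likelihood divided by the true likelihood. Then $\mathcal R_N=-\log\mathsf m$ is the cumulative log loss of the sequential posterior predictive densities, minus that of the truth.

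**Theorem 4.** *In the setting of Theorem 3, there are constants $c,C>0$, independent of $M$, such that with probability tending to one,*
$$c\,\delta_M^{q/(1+q)}\Lambda\le\mathcal R_N\le C\,\delta_M^{q/(1+q)}\Lambda.$$
*If the scales are instead fixed positive numbers, possibly depending on $M$, then $\mathcal R_N\ge c\Lambda$ with probability tending to one.*

When $q<1$, learning the scale thus improves on the fixed scale of VCBART by a factor exponential in $M$. This gain does not require any null covariate. We prove Theorems 3 and 4 in Section S1.6.

## 4 Discussion

For the coefficients covered here, the exponent of the shared leaf scale records roughness and the number of trees. It contains no information about effect size, and a vanishing scale does not imply a null effect. Changing $M$ changes this exponent while leaving the exponent of the regret unchanged.

The results concern the exact posterior with $p$, $R$ and $M$ fixed. They do not say how quickly a sampler finds the cascade, and separating all its levels for large $M$ requires very large $N$. We have not determined the best constant in Theorem 3, or the scales of coefficients that are easier to estimate than the leading ones.

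## References

- Aguilar, J. E., Klippert, D., Balci, Y. and Marx, A. (2026). Dirichlet-tree allocation priors for Bayesian causal forests. arXiv:2610.26728.
- Chipman, H., George, E. and McCulloch, R. (2010). BART: Bayesian additive regression trees. *Ann. Appl. Stat.* 4.
- Deshpande, S., Bai, R., Balocchi, C., Starling, J. and Weiss, J. (2024). VCBART: Bayesian trees for varying coefficients. *Bayesian Anal.*
- Devroye, L., Györfi, L. and Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition.* Springer.
- Friedman, J. (2001). Greedy function approximation: a gradient boosting machine. *Ann. Statist.* 29.
- Ghosal, S., Ghosh, J. K. and van der Vaart, A. (2000). Convergence rates of posterior distributions. *Ann. Statist.* 28.
- Ghosh, S., Bhogale, S. and Deshpande, S. (2025). Fitting sparse high-dimensional varying-coefficient models with Bayesian regression tree ensembles. arXiv:2510.08204.
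- Ghosh, S. and Deshpande, S. (2026). Multivariate varying-coefficient BART with graphical horseshoe priors. arXiv:2606.29114.
- Hahn, P. R., Murray, J. and Carvalho, C. (2020). Bayesian regression tree models for causal inference. *Bayesian Anal.* 15.
- Hastie, T. and Tibshirani, R. (1993). Varying-coefficient models. *J. R. Stat. Soc. B* 55.
- Jeong, S. and Ročková, V. (2023). The art of BART. *J. Mach. Learn. Res.* 24.
- Linero, A. (2018). Bayesian regression trees for high-dimensional prediction and variable selection. *J. Amer. Statist. Assoc.* 113.
- Linero, A. and Yang, Y. (2018). Bayesian regression tree ensembles that adapt to smoothness and sparsity. *J. R. Stat. Soc. B* 80.
- Ročková, V. and Saha, E. (2019). On theory for BART. *AISTATS*.
- Ročková, V. and van der Pas, S. (2020). Posterior concentration for Bayesian regression trees and forests. *Ann. Statist.* 48.
- Rousseau, J. and Szabó, B. (2017). Asymptotic behaviour of the empirical Bayes posteriors associated to maximum marginal likelihood estimator. *Ann. Statist.* 45.
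- Szabó, B., van der Vaart, A. and van Zanten, H. (2013). Empirical Bayes scaling of Gaussian priors in the white noise model. *Electron. J. Stat.* 7.

# Supplementary Materials

## S1 Proofs

Write $\ell=\log N$, $T=r\ell^{10}$ and $L^*=\Lambda/\sqrt{\log\ell}$. For vectors, $|\cdot|$ is the maximum norm. Let $\|e\|_\Sigma^2=\int e^\top\Sigma e$, and let $\|\cdot\|_N$ and $\langle\cdot,\cdot\rangle_N$ be the empirical norm and inner product.

For a parameter set $\mathcal B$, let $\mathsf m(\mathcal B)$ be the prior integral over $\mathcal B$ of the likelihood ratio against the truth. Its posterior probability is $\mathsf m(\mathcal B)/\mathsf m$. We will show that the posterior concentrates on
$$\mathcal A=\Big\{\sum_jL_j\le L^*,\quad S_j\le s_j^2\Lambda\ell\text{ for all }j,\quad\operatorname{vol}\{|\beta-f|>T\}\le\ell^{-17}\Big\}.$$

### S1.1 Accurate forests with small leaf values

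Fix a leading $j$ and drop the subscripts from $\alpha_j,d_j,J_j$. A *random box* in a cube $Q\subset J$ consists of independent uniform points $x,x'\in Q$ and a uniform value $t$ of the other modifiers. Its $2^d$ vertices are $(x_V,x'_{V^c},t)$, and $\Delta$ acts with $t$ fixed.

The mixed difference of a product of univariate functions is the product of their differences. So, almost surely, a leaf contributes to $\Delta\beta_j$ only if its projection onto the $d$ modifiers has a corner in the interior of $Q$.

**Lemma S1.1.** *For a random box in a cube $Q\subset J$ of side $h$, $\mathbb P(|\Delta f_j|\le\epsilon h^\alpha)\to0$ as $\epsilon\to0$, uniformly in $Q$. In particular, $\mathbb E(\Delta f_j)^2\ge ch^{2\alpha}$.*

*Proof.* Fix $x$ and put $F(x')=\Delta f_j(x,x')$. The function $F-f_j$ is a sum of functions that each omit a coordinate, so $\Delta F=\Delta f_j$. Every subcube of side $h'$ therefore contains a point where $|F|\ge c(h')^\alpha$.

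The Hölder constant of $F$ is bounded uniformly in $x$. Hence, for a large fixed $n$, we have $|F|\ge c'(h')^\alpha$ throughout one of the $n^d$ congruent parts of that subcube. Starting from $Q$, delete this part and repeat in the remaining ones. After $k$ rounds, the set $\{|F|<c'(hn^{-k})^\alpha\}$ is confined to a fraction $(1-n^{-d})^k$ of $Q$. ∎

**Lemma S1.2.** *Fix $a>0$. Consider any sequence of ensembles with $S_j\le r^{-2a}$ and $\operatorname{vol}\{|\beta_j-f_j|>T\}\to0$. For $z$ uniform on $\bar J=J\times[0,1]^{R-d}$, write $|\mu_{(m)}(z)|=r^{y_m}$, and put $y_0=-a$ and $y_{M+1}=\infty$. For every $\epsilon>0$, with probability tending to one,*
$$\min(y_{m+1},1)\le q(y_m+a)+\epsilon,\qquad m=0,\dots,M.\tag{2}$$

*Proof.* Fix $y>-a$ and $q(y+a)<y''<y'<1$. Let $E\subset\bar J$ be the set where none of $y_1,\dots,y_M$ lies in $[y,y')$. We first show that $\operatorname{vol}(E)\to0$.

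Call a leaf heavy if its absolute value exceeds $r^y$. There are at most $r^{-2(y+a)}$ heavy leaves. Divide $J$ into congruent cubes of side $h\asymp r^{y''/\alpha}$. Their number is of order $r^{-2y''/q}\gg r^{-2(y+a)}$. Choose one uniformly and draw a random box in it. With probability tending to one:

- no heavy leaf contributes to $\Delta\beta_j$;
- $|\beta_j-f_j|\le T$ at every vertex, since each vertex is uniform on $\bar J$;
- $|\Delta f_j|\ge r^{(y'+y'')/2}$, by Lemma S1.1.

If all vertices also lay in $E$, the first two properties would give $|\Delta f_j|\le2^d(Mr^{y'}+T)$, contradicting the third. So the probability that all vertices lie in $E$ tends to zero.

That probability is at least $(\operatorname{vol}E/\operatorname{vol}\bar J)^{2^d}$. This is the standard box inequality: apply Cauchy–Schwarz once in each of the $d$ coordinates, and then Jensen's inequality over the cube and $t$. Thus $\operatorname{vol}(E)\to0$.

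Apply this to the finitely many points $y=-a+i\epsilon/4$, $i\ge1$, for which $y'=q(y+a)+\epsilon/2<1$. If the right side of (2) is at least one, there is nothing to prove. Otherwise take the first grid point $y>y_m$. Since $y_m\ge-a$ and $q\le2$, we have $y'\le q(y_m+a)+\epsilon<1$. Some exponent lies in $[y,y')$, so $y_{m+1}<y'$. ∎

Put $a_*=1/(q[M])$, and note that $r^{-2a_*}=K^{1/[M]}=Kr^{2\rho}$. If $a<a_*$, iterating (2) with small $\epsilon$ gives $y_{M+1}\le qa[M]+O(\epsilon)<1$, which is impossible. Therefore, uniformly on $\mathcal A$, every leading $j$ satisfies
$$S_j\ge K^{1/[M]-o(1)},\qquad s_j\ge\sqrt{S_j/(\Lambda\ell)}\ge r^{\rho+o(1)}.\tag{3}$$

### S1.2 A lower bound on the marginal likelihood

Let $\kappa=0$ under the default prior and $\kappa=\log_2(1/\gamma)$ under the geometric prior.

**Lemma S1.3.** *The prior probability that an ensemble has at least $k$ splits is at most $e^{-k\log\log k}$ for large $k$. Uniformly in $k$, it is also at most $\exp\{-(1-o(1))\kappa k\log K+o(\Lambda)\}$.*

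*Proof.* There are at most $C^k$ forest shapes with $k$ splits. Put $i=\lfloor\log_2(k/\log k)\rfloor$. At most $Mk/\log k$ nodes have depth less than $i$, so each shape has probability at most $\gamma_i^{k(1-M/\log k)}$. Summing over sizes gives the first bound, and gives the second for $k\ge K/\ell$. For smaller $k$ the second is trivial, because $k\log K=o(\Lambda)$. ∎

Set $\rho_j=\rho$ if $f_j$ is nonconstant, $\rho_j=\min(1,1/q)$ if it is a nonzero constant, and $\rho_j=1$ if it is null. In all cases $\rho_j\ge\rho$. Define the *price* of a leaf in ensemble $j$ by
$$\pi_j=\kappa\log K+(1-\rho_j)\log(1/r).$$

Regard each constant coefficient as a function of one modifier, namely $\iota(j)$ under (A4). Let $D^*$ be the largest power of two not exceeding $\Lambda$. A vector $g$ of step functions is *admissible* if $\|g-f\|_\infty\le r\log\ell$ and each $g_j$ has $n_j\le K\sqrt\ell$ cells, of one of two types:

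1. a uniform dyadic grid in the modifiers of $f_j$;
2. intervals in the single modifier of $f_j$, with endpoints in $\mathbb Z/D^*$.

Define
$$\Psi(g)=\frac N{2\sigma_0^2}\|g-f\|_\Sigma^2+\sum_j\pi_jn_j.$$

**Lemma S1.4.** *For any nonrandom admissible sequence with $\|g-f\|_\Sigma=O(r)$, we have $\log\mathsf m\ge-\Psi(g)-o_P(\Lambda)$.*

*Proof.* We construct a target forest that represents $g$, and then bound the prior mass near it. The *cost* of an event is minus its log probability.

**The cascade.** Suppose $f_j$ is nonconstant. For $1\le m<M$, choose nested uniform dyadic grids with $\asymp K^{[m]/[M]}$ cells. Let $f^{(m)}$ sample $f_j$ once in each cell, and put $f^{(0)}=0$. Then
$$\|f^{(m)}-f_j\|_\infty=O(r^{[m]/[M]}).$$

For $m<M$, tree $m$ represents $f^{(m)}-f^{(m-1)}$. Since $[m]-q[m-1]=1$, its squared leaf values sum to
$$O\big(K^{[m]/[M]}r^{2[m-1]/[M]}\big)=O(K^{1/[M]})=O(Kr^{2\rho}).$$
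Tree $M$ represents $g_j-f^{(M-1)}$ on the common refinement of the two partitions. It has $n_j+O(K^\rho)$ leaves, each with value $O(r^\rho)$.

If $f_j$ is constant, let the first tree represent $f_j$, the last represent $g_j-f_j$, and the others represent zero. All but the last have two leaves.

In both cases, the squared target values sum to $o(\Lambda r^{2\rho_j})$. Take every tree balanced, with at least two leaves, and build uniform grids by cycling through their coordinates.

**Hyperparameters and shapes.** Require $s_j\in[r^{\rho_j},2r^{\rho_j}]$, $|\sigma-\sigma_0|\le1/N$, and all splitting probabilities at least $1/(2R)$. By (1), this costs $O(\ell)$.

A balanced shape with $n\ge2$ leaves has probability at least $(\gamma_{\lceil\log_2n\rceil}/2)^n$. The shapes and splitting variables of ensemble $j$ therefore cost at most
$$\kappa n_j\log K+O(K\sqrt\ell\log\ell)=\kappa n_j\log K+o(\Lambda).$$

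**Cutpoints.** Call a split coarse if it belongs to one of the first $M-1$ trees or lies on the grid of $f^{(M-1)}$. Require coarse cutpoints to be within $N^{-2}$ of their targets. This costs $O(K^\rho\ell)=o(\Lambda)$.

Let $h_0$ be the mesh of the last tree, meaning its grid side for type 1 and $1/D^*$ for type 2. Require its other cutpoints to be within $h_0/\ell^2$ of their targets. At a node whose target interval has length $b$, the conditional probability is at least $h_0/(b\ell^2)$.

Now $b/h_0$ is at most the number of mesh cells in that node. There are at most $\Lambda$ mesh cells and $O(\ell)$ depths, so these ratios sum to $O(\Lambda\ell)$. By concavity, the cost of these $n\le2K\sqrt\ell$ cutpoints is at most $n\log(CK\ell^4/n)=o(\Lambda)$.

**Leaf values.** Require each value to be within $r/\ell$ of its target $t$. This has probability at least $c\,r^{1-\rho_j}\ell^{-1}e^{-t^2/s_j^2}$. The total cost in ensemble $j$ is at most $n_j(1-\rho_j)\log(1/r)+o(\Lambda)$.

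**Likelihood.** The event $\mathcal U$ just described has prior mass at least $\exp\{-\sum_j\pi_jn_j-o(\Lambda)\}$, and $\beta$ is bounded on it. Moving the coarse cutpoints affects volume $O(KN^{-2})=o(r^2)$. Moving the others affects volume $O(\ell^{-2})$, where it replaces a value of $g_j$ by its value on a touching cell. Such values differ by at most $2r\log\ell$. Hence $\|\beta-g\|_\Sigma=o(r)$ uniformly on $\mathcal U$.

By Jensen's inequality, $\log\mathsf m$ is at least $\log\Pi(\mathcal U)$ plus the average log likelihood ratio under $\Pi(\cdot\mid\mathcal U)$. This average is a sum of $N$ independent terms. It has mean $-N\|g-f\|_\Sigma^2/(2\sigma_0^2)+o(\Lambda)$ and variance $O(\Lambda)$. Chebyshev's inequality completes the proof. ∎

### S1.3 An upper bound on the marginal likelihood

We follow the testing approach of Ghosal et al. (2000), keeping the exact exponent. Write
$$e=\beta-f,\qquad\tilde e=e\,\mathbf 1\{|e|\le2T\},\qquad u=X^\top e(Z),\qquad\tilde u=X^\top\tilde e(Z).$$

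**Lemma S1.5.** *The following hold for any prior on the scales.*

*(a) $\Lambda^{-1}\log\mathsf m(\mathcal A^c)\to-\infty$ in probability.*

*(b) Let $\mathcal V$ be a nonrandom family of $e^{o(\Lambda)}$ functions $v(X,Z)$ with $|v|\le r\ell$ and $\mathbb Ev^2=O(r^2)$ uniformly. Suppose each parameter in $\mathcal B\subset\mathcal A$ is assigned a* witness *$v\in\mathcal V$ such that, uniformly,*
$$\mathbb E[v\tilde u]\ge\mathbb Ev^2-o(r^2).\tag{4}$$
*Then for every fixed $C$, with probability tending to one,*
$$\mathsf m(\mathcal B)\le e^{o(\Lambda)}\int_{\mathcal B}e^{-N\mathbb Ev^2/(2\sigma_0^2)}\,d\Pi+e^{-C\Lambda}.$$

*Proof.* For part (a), take $\mathcal V=\{0\}$ in what follows.

**The design.** Consider the sets $\{|u|>t\}$, $\{|e|>t\}$, $\{v\tilde u>t\}$ and $\{v^2>t\}$, over all $t$, all $v\in\mathcal V$ and all forests with at most $L^*$ leaves. Each leaf is a box, so on $N$ points there are $N^{O(L^*)}$ patterns of leaf membership. Given that pattern and $v$, membership in the sets above is determined by the signs of $O(N)$ affine functions of $t$ and the leaf values. The class therefore has shatter coefficient $\mathcal S(N)\le e^{O(\Lambda\ell)}$.

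The Vapnik–Chervonenkis inequality (Devroye et al., 1996, Theorem 12.5) bounds the probability of a uniform deviation exceeding $x$ by $8\mathcal S(N)e^{-Nx^2/32}$. So, with probability tending to one, the empirical and population probabilities of all these sets differ by at most $N^{-c}$. Condition on such a design.

Given $Z$, we have $\mathbb E[u^2\mid Z]\ge c|e|^2$ and $u^2\le C|e|^2$. Hence $|u|\ge c'|e|$ with conditional probability at least $c'$. If $\sum_jL_j\le L^*$ and $\|u\|_N\le r\ell$, Markov's inequality for the empirical measure now gives
$$\operatorname{vol}\{|e|>T\}=O(\ell^{-18}).\tag{5}$$
Cauchy–Schwarz then gives $|\langle v,u-\tilde u\rangle_N|=O(r^2\ell^{-7})$. Integrating the uniform deviation bound over $|t|\le Cr^2\ell^{11}$ yields
$$\langle v,u\rangle_N=\mathbb E[v\tilde u]+o(r^2),\qquad\|v\|_N^2=\mathbb Ev^2+o(r^2).\tag{6}$$

**The noise.** Put $\varepsilon_i=Y_i-X_i^\top f(Z_i)$. For each forest with at most $L^*$ leaves, let $W\subset\mathbb R^N$ be the span of the true mean vector and the forest's design columns. There are $N^{O(L^*)}$ such spaces, each of dimension at most $L^*+1$. Let $G$ be the event that, for all $W$ and all $v\in\mathcal V$,
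$$\|\varepsilon\|_2^2\le N\sigma_0^2(1+1/\ell),\qquad\|P_W\varepsilon\|_2^2\le\Lambda\ell,\qquad\sum_iv_i\varepsilon_i\le\epsilon_N\Lambda.$$
Here $P_W$ is the orthogonal projection. By Gaussian tail bounds and a union bound, $G$ has probability tending to one under the truth if $\epsilon_N\to0$ slowly enough.

For any parameter set $\mathcal B'$,
$$\mathbb E_0[\mathbf 1_G\,\mathsf m(\mathcal B')]=\int_{\mathcal B'}P_{\beta,\sigma}(G)\,d\Pi.\tag{7}$$
Under $P_{\beta,\sigma}$ we have $\varepsilon=u+\sigma\xi$. We discard the following parameters in turn.

- Those with $\sum_jL_j>L^*$ have prior mass at most $e^{-c\Lambda\sqrt{\log\ell}}$, by Lemma S1.3.
- Among the rest, those with some $S_j>s_j^2\Lambda\ell$ have prior mass at most $e^{-c\Lambda\ell}$, by a chi-squared tail bound.
- Those with $\sigma^2>\sigma_0^2(1+2/\ell)$ have $P_{\beta,\sigma}(G)\le e^{-cN/\ell^2}$, because a noncentral chi-squared variable stochastically dominates a central one.
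- Among the rest, those with $\|u\|_N>r\ell$ have $P_{\beta,\sigma}(G)\le e^{-c\Lambda\ell^2}$, because $u\in W$.

By (5), all remaining parameters lie in $\mathcal A$. Markov's inequality and (7) prove (a).

For the remaining parameters in $\mathcal B$, Chernoff's bound with (4) and (6) gives
$$P_{\beta,\sigma}(G)\le\exp\Big\{\frac{\epsilon_N\Lambda-N\langle v,u\rangle_N}{\sigma_0^2}+\frac{N\sigma^2\|v\|_N^2}{2\sigma_0^4}\Big\}\le\exp\Big\{-\frac{N\mathbb Ev^2}{2\sigma_0^2}+o(\Lambda)\Big\}.$$
Markov's inequality, with a factor $N=e^{o(\Lambda)}$, proves (b). ∎

Lemma S1.4 with grids of $\asymp K$ cells gives $\mathsf m\ge e^{-C\Lambda}$ with probability tending to one. Hence $\mathcal A$ has high posterior probability, and (3) proves the lower bounds on $s_j$ in Theorems 1 and 3.

### S1.4 The cost of a large scale

**Lemma S1.6.** *Fix $y<1$. Condition on the decision trees and the scales, with $s_j\ge r^y$. Suppose that, independently of the leaf values, we can draw random points and functionals $\Phi_1,\dots,\Phi_k$ such that:*

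1. *the expected number of points in any set $E$ is at most $\Lambda\ell^{15}\operatorname{vol}(E)$;*
2. *each functional is a signed sum of evaluations at no more than $2^R$ of the points, and no point is used twice;*
3. *for each $i$, some leaf value has a nonzero coefficient in $\Phi_i(\beta_j)$ and a zero coefficient in all earlier functionals.*

*Then the conditional prior probability of $\mathcal A$ is at most*
$$\exp\{-(1-o(1))\,k(1-y)\log(1/r)+o(\Lambda)\}.$$

*Proof.* On $\mathcal A$, the expected number of points where $|e_j|>T$ is at most $K/\ell$. So, with probability at least $1/2$ over the points, all but $2K/\ell$ of the functionals satisfy
$$|\Phi_i(\beta_j)-\Phi_i(f_j)|\le2^RT.$$

Fix the points and a subset of the functionals. Reveal the leaf values singled out in condition 3 last, in order. Each has a nonzero integer coefficient in its own functional and does not enter earlier ones. Each displayed constraint therefore has conditional probability at most $2^RT/r^y$. By Fubini's theorem and a union bound over subsets, the probability of $\mathcal A$ is at most $2^{k+1}(2^RT/r^y)^{k-2K/\ell}$. ∎

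### S1.5 Proofs of Theorems 1 and 2

Under (A4), identify each $f_j$ with a function on $[0,1]$. Since $\Sigma_{jk}=0$ across different modifiers, $\|g-f\|_\Sigma$ can be computed as a one-dimensional integral.

Let $F_N$ be the infimum of $\Psi$ over admissible vectors of type 2. A uniform grid gives $F_N\le C_0\Lambda$. Lemma S1.4, applied to near-minimizers, gives
$$\log\mathsf m\ge-F_N-o_P(\Lambda).\tag{8}$$
Fix a nonconstant $f_{j_0}$ and $\epsilon>0$. We will choose a small constant $\eta>0$ at the end.

**Step 1: a coarse description of the trees.** Divide $[0,1]$ into $n$ equal half-open *blocks*, and each block into $b$ equal *bins*. Take $n$ and $b$ to be powers of two with
$$\eta K\le n\le2\eta K,\qquad b\asymp\ell/(\log\ell)^{1/4}.$$
The number of bins, $D=nb$, satisfies $L^*\ll D\ll\Lambda$. Mark every bin that contains a cutpoint of any tree, on any modifier. Let $U$ be the union of the unmarked bins. On $\mathcal A$, $\operatorname{vol}(U^c)=O((\log\ell)^{-1/4})$.

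A *link* is a pair $I<I'$ of unmarked bins in one block with no unmarked bin between them. For ensemble $j$, write $z=(x,t)$ with $x=z_{\iota(j)}$. The link *changes at $t$* if $I\times\{t\}$ and $I'\times\{t\}$ lie in different leaves of some tree of that ensemble. It is *$j$-thick* if the set of such $t$ has volume at least $\ell^{-15}$.

Let $k_j$ count the $j$-thick links. Ensemble $j$ has at least $k_j$ splits. The marked bins and the thick links form the *pattern* of the forest. There are at most $2^{(p+2)D}=e^{o(\Lambda)}$ patterns.

Lemma S1.6 applies with $k=k_j$. For each thick link, from left to right, evaluate $\beta_j$ at $(x,t)$, where $x$ is uniform on $I'$ and $t$ is uniform on the set where the link changes. These points have densities at most $D\ell^{15}$, with disjoint supports. Each lies in a leaf entirely to the right of $I$, and that leaf contains no earlier point.

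**Step 2: the witness.** Let $\mathcal P_j$ be the partition that cuts at block boundaries and at the left end of $I'$ for every $j$-thick link. It has $k_j+n$ cells. Let $g$ minimize
$$\int_U(g-f)^\top\Sigma(g-f)$$
subject to each $g_j$ being constant on the cells of $\mathcal P_j$. Put
$$w=(g-f)\mathbf 1_U,\qquad v=\sum_jX_jw_j(Z_{\iota(j)}).$$
The function $v$ depends only on the pattern.

The minimization separates over blocks, and $f$ oscillates by $O(r)$ on each block. Comparison with a constant shows that $w$ has mean square $O(r^2)$ on every block. Since $g$ is constant on bins, $|w|=O(r\sqrt b)$. Thus $\mathbb Ev^2=O(r^2)$ and $|v|\le r\ell$.

To verify (4), use (A4) to write
$$\mathbb E[v\tilde u]-\mathbb Ev^2=\sum_j\int(\Sigma w)_j(x)\,\{\tilde e_j(x,t)-w_j(x)\}\,dx\,dt.$$
For fixed $j$, consider the segments $\text{block}\times\{t\}$. Call a segment exceptional if one of its non-thick links changes at $t$, or if $|e|>2T$ somewhere on its unmarked part. In the latter case, $|e|>T$ along a whole bin. So, on $\mathcal A$, exceptional segments have total volume at most $b\ell^{-15}+b\ell^{-17}$. They contribute $O(r\ell\cdot T\ell^{-14})=o(r^2)$.

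On any other segment, $\tilde e_j-w_j=\beta_j-g_j$ is constant on the unmarked part of each cell of $\mathcal P_j$. The normal equations say that $(\Sigma w)_j$ integrates to zero over each such cell. These segments therefore contribute zero, and (4) holds.

**Step 3: comparison with $F_N$.** Define
$$\Gamma=\frac N{2\sigma_0^2}\mathbb Ev^2+\sum_j\pi_jk_j.$$
We claim that there are $C,c_0>0$, independent of small $\eta$, such that every pattern occurring in $\mathcal A$ satisfies
$$\Gamma\ge F_N-C\eta\Lambda-o(\Lambda),\qquad\text{and}\qquad\Gamma\ge F_N+\Lambda\ \text{ if }k_{j_0}\le c_0K.\tag{9}$$
Both statements are immediate if $\sum_j\pi_jk_j>(C_0+1)\Lambda$, so assume otherwise. We convert $g$ into an admissible vector by clipping and averaging.

Let $f^\circ$ sample $f$ at the left end of each block. Fix a large constant $\chi$, depending only on $\Sigma$. Consider the levels $H=r\chi^i$ between $r(\log\ell)^{1/20}$ and $r(\log\ell)^{1/10}$. Their number diverges, and the shells
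$$U\cap\{H<|g-f^\circ|\le\chi H\}$$
are disjoint. One shell therefore carries only $o(r^2)$ of the loss $\mathbb Ev^2$. For that $H$, clip each coordinate of $g-f^\circ$ to $[-H,H]$. This preserves the partitions.

Because $H\gg\|f-f^\circ\|_\infty$, the pointwise loss after clipping is at most $CH^2$. On $U$, clipping leaves the loss unchanged below the shell, multiplies it by at most a constant on the shell, and reduces it above the shell. On $U^c$ the total loss is $O(H^2(\log\ell)^{-1/4})=o(r^2)$.

Each positive price is of order $\ell$, so the coordinates with $\pi_j>0$ have $O(K)$ breakpoints in total. Average the clipped vector over the partition generated by these breakpoints and a dyadic grid with $\asymp K\ell^{1/4}$ cells. Coordinates of positive price are unchanged. Averaging is a contraction in $\|\cdot\|_\Sigma$ and $\|\cdot\|_\infty$, and it moves $f$ by $o(r)$. The result is an admissible $g'$ with
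$$\|g'-f\|_\Sigma^2\le\mathbb Ev^2+o(r^2),\qquad n_j\le k_j+n\ \text{ whenever }\pi_j>0.$$

The inequality $\Psi(g')\ge F_N$ gives the first part of (9). For the second, a step function with $k$ cells is constant on at least $k$ of the $2k$ equal subintervals of $J_{j_0}$. By Lemma S1.1,
$$\|g'-f\|_\Sigma^2\ge c\,(k_{j_0}+n)^{-q}.$$
This makes $\Gamma\ge(C_0+1)\Lambda$ when $k_{j_0}\le c_0K$, provided $c_0$ is small and $\eta\le c_0$.

**Step 4: integration over the prior.** On $\mathcal A$ we have $s_j\ge r^{\rho_j+\eta}$ for every $j$ with $\rho_j<1$, once $N$ is large. For nonconstant coefficients this is (3). For a nonzero constant, accuracy at a single point forces $S_j\ge c$, so $s_j\ge r^{1/q+o(1)}$.

Apply Lemma S1.3 to the trees, and Lemma S1.6 to the leaves of each ensemble with $\rho_j<1$. The trees are independent across ensembles, and the bound in Lemma S1.6 uses only the leaves of its own ensemble, so the bounds multiply. The part of $\mathcal A$ with a given pattern thus has prior mass at most
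$$\exp\Big\{-(1-C\eta)\sum_j\pi_jk_j+o(\Lambda)\Big\}.$$
If we also require $s_{j_0}\ge r^{\rho-\epsilon}$, Lemma S1.6 supplies the further factor $\exp\{-\epsilon k_{j_0}\log(1/r)\}$.

Let $\mathcal B$ be the subset of $\mathcal A$ where $k_{j_0}\le c_0K$ or $s_{j_0}\ge r^{\rho-\epsilon}$. Apply Lemma S1.5(b), sum over patterns, and use (9). With probability tending to one,
$$\log\mathsf m(\mathcal B)\le-F_N-\{\min(1,c\epsilon)-C\eta-o(1)\}\Lambda,$$
where $c$ and $C$ do not depend on $\eta$. For small $\eta$, comparison with (8) shows that the posterior probability of $\mathcal B$ tends to zero.

Hence $s_{j_0}\le r^{\rho-\epsilon}$ and $c_0K\le L_{j_0}\le L^*$ with high posterior probability. Together with (3) and $S_{j_0}\le s_{j_0}^2\Lambda\ell$, this proves Theorem 1. ∎

*Proof of Theorem 2.* By Theorem 1, the hypotheses of Lemma S1.2 hold with $a=a_*+\epsilon$ on a set of high posterior probability. The lemma applies to every sequence of ensembles, so its conclusion is uniform on that set.

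Iterating (2) forward from $y_0=-a$ gives $y_m\le[m-1]/[M]+O(\epsilon)$ for $1\le m\le M$. Iterating it backward from $\min(y_{M+1},1)=1$ gives the matching lower bounds, because
$$\frac1q\cdot\frac{[m]}{[M]}-a_*=\frac{[m-1]}{[M]}.$$
Since $\epsilon$ is arbitrary, the theorem follows. ∎

### S1.6 Proofs of Theorems 3 and 4

In this section the constants $c,C$ do not depend on $M$. Put $\nu=q/(1+q)$.

**Lower bound on $\mathsf m$.** Under the default prior, $\pi_j\le\delta_M\log(1/r)$. Apply Lemma S1.4 to uniform grids with $\asymp k=K\delta_M^{-1/(1+q)}$ cells. With probability tending to one,
$$\log\mathsf m\ge-C(Nk^{-q}+\delta_Mk\ell)\ge-C'\delta_M^\nu\Lambda.\tag{10}$$

**Upper bound on $\mathsf m$.** Fix a leading $j$ and $\zeta>0$. We show that, for any prior on the scales, with probability tending to one,
$$\log\mathsf m(s_j\ge r^{1-\zeta})\le-c\,\zeta^\nu\Lambda,\tag{11}$$
where $c$ is also independent of $\zeta$.

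Divide $J_j$ into $k\asymp K\zeta^{-1/(1+q)}$ congruent cubes of side $h$. Given the trees, call a cube *thick* if, for a random box in it, $\Delta\beta_j$ is a nonzero linear form in the leaf values with probability at least $\ell^{-15}$. Otherwise call it *thin*.

*Case 1: at least half the cubes are thick.* In each thick cube, draw a box conditioned on its form being nonzero. The vertices have total intensity $O(K\ell^{15})$, so condition 1 of Lemma S1.6 holds.

Select one of these cubes and a leaf that appears in its form. Discard the at most $2^d$ cubes whose interiors contain a corner of that leaf's projection, and repeat. This selects at least $k/2^{d+1}$ forms, and no chosen leaf appears in a later form. In reverse order, the forms satisfy condition 3.

The part of $\mathcal A\cap\{s_j\ge r^{1-\zeta}\}$ in this case therefore has prior mass at most
$$e^{-ck\zeta\ell+o(\Lambda)}\le e^{-c'\zeta^\nu\Lambda}.$$
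Assign it the witness $v=0$.

*Case 2: more than half the cubes are thin.* On each thin cube put $w(x')=-\mathbb E_x\Delta f_j(x,x')$, with $x$ uniform on that cube. Put $w=0$ elsewhere. Then $|w|=O(r)$, and $\Delta w=-\Delta f_j$ within each thin cube.

The mixed difference changes sign when any $x_i$ is exchanged with $x_i'$. So, for every function $\phi$ on a thin cube,
$$2^d\,\mathbb E[w(x')\phi(x')]=-\mathbb E[\Delta f_j\,\Delta\phi].$$
Taking $\phi=w$ and using Lemma S1.1 gives $\int w^2\ge ch^{2\alpha}\ge c'k^{-q}$.

Now take $\phi=\tilde e_j(\cdot,t)$. We have $\Delta\tilde e_j=-\Delta f_j$ unless the form is nonzero or $|e|>2T$ at a vertex. Hence, on $\mathcal A$,
$$\int w\tilde e_j=\int w^2+O(rT\ell^{-15})=\int w^2+o(r^2).$$

Put $\omega=(\Sigma^{-1})_{jj}$ and $v=w(Z)(\Sigma^{-1}X)_j/\omega$. Then
$$\mathbb Ev^2=\omega^{-1}\int w^2,\qquad\mathbb E[v\tilde u]=\omega^{-1}\int w\tilde e_j.$$
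Thus $v$ is a witness with $N\mathbb Ev^2\ge c\,\zeta^\nu\Lambda$. There are at most $2^k=e^{o(\Lambda)}$ such witnesses.

Lemma S1.5, applied to the two cases together, proves (11).

**Conclusion.** Take $\zeta=C\delta_M$ with $C$ large. Comparing (10) and (11) gives the upper bound in Theorem 3. Its lower bound was proved at the end of Section S1.3.

Inequality (10) is the upper bound in Theorem 4. By (3), $\mathcal A\subset\{s_j\ge r^{1-\delta_M/2}\}$ for large $N$. So (11) with $\zeta=\delta_M/2$, together with Lemma S1.5(a), gives the lower bound. Finally, a fixed positive scale eventually exceeds $r^{1/2}$, and (11) with $\zeta=1/2$ then gives $\mathcal R_N\ge c\Lambda$. ∎
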